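# A Short Proof of the Comparison Theorem for Preconditioned SOR Methods for $L$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A$ be an irreducible $L$-matrix of order $n\ge2$ with unit diagonal, and let $P=I+S$ be the preconditioner built from its first column and first superdiagonal. Suppose that $PA$ has positive diagonal and $0<\omega<1$. Ndanusa and Adeboye stated that each of two preconditioned SOR matrices has spectral radius less than, equal to or greater than that of the SOR matrix, according as the latter is less than, equal to or greater than 1. We prove this for both iterations and all three cases by one short argument. The only result quoted is the existence of a nonnegative Perron vector, and the preconditioned matrices may be reducible. The accompanying Gauss–Seidel corollaries are proved for $n\ge3$ under their additional positivity hypothesis; one of them fails for $n=2$.

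**Keywords** SOR method, Preconditioner, Comparison theorem, Perron vector, $L$-matrix

## 1. Introduction

Consider a linear system

$$Ax=b,\qquad A=(a_{ij})=I-L-U\in\mathbb R^{n\times n},\quad n\ge2, \tag{1}$$

where $L$ is strictly lower triangular and $U$ is strictly upper triangular. We assume that $A$ is an $L$-matrix, meaning that its diagonal entries are positive and its other entries nonpositive. Thus $L,U\ge0$. Inequalities between vectors or matrices are entrywise, and $x>0$ means that every entry of $x$ is positive.

The successive overrelaxation (SOR) method [1] has the iteration matrix

$$G_{SOR}=M^{-1}N,\qquad M=I-\omega L,\qquad N=M-\omega A=(1-\omega)I+\omega U. \tag{2}$$

It converges from every starting vector exactly when $\rho(G_{SOR})<1$. One may try to lower this spectral radius by first multiplying (1) by a matrix $I+S$. Milaszewicz [2] took $S$ from a column of $A$, and Gunawardena, Jain and Snyder [3] took it from the first superdiagonal. Ndanusa and Adeboye [4] combined the two choices and compared two resulting iterations with SOR. Their main results, Theorems 3.2 and 3.3 of [4], together form Theorem 3.1 below.

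The argument in [4] expands each iteration separately and relies on the irreducibility of the preconditioned iteration matrices. That property can fail under the stated hypotheses (Example 4.1).

The closest other work is the general theory of Wang and Song [5] and of Song [6]. It gives the non-strict comparison for the second iteration [6, Theorem 3.1]. Song's general strict comparison [6, Theorem 3.3] is stated under a list of alternative extra conditions, such as that $(I+S)A$ is irreducible, or that the first $n-1$ rows of $S$ are all nonzero. Neither of these two conditions follows from the hypotheses of [4]. Song also treats many particular preconditioners individually, using block decompositions in reducible cases. Strict comparisons for general splittings are studied in [7].

Two ingredients of our proof are known: the pairing of a left and a right Perron vector [6, Lemma 2.11], and the standard zero-pattern argument for positivity [6, Lemma 2.8]. The simplification comes from two further steps.

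1. The exact expansions in [4] and [6, Lemma 3.2], which split matrix products into diagonal and triangular parts, are replaced by the single inequality $(I+S)A\le A+S$.
2. The left Perron vector of the preconditioned iteration is carried back to $A$, where irreducibility is assumed. A similar transfer is used for $M$-matrices in [8, Theorem 2.1]. Here it yields strictness with no analysis of the graph or block structure of $(I+S)A$.

## 2. Materials and Methods

Let $P=I+S$, where

$$s_{i1}=-a_{i1}\quad(2\le i\le n),\qquad s_{i,i+1}=-a_{i,i+1}\quad(1\le i<n), \tag{3}$$

and all other entries of $S$ are zero. Write $S_L$ and $S_U$ for the strictly lower and strictly upper triangular parts of $S$. We have $0\le S\le L+U$. If $A$ is irreducible, its first column has a nonzero off-diagonal entry, so $S\ne0$.

The hypothesis of [4] is

$$0\le c_i<1\quad(2\le i\le n),\qquad\text{where } c_i=a_{1i}a_{i1}+a_{i,i+1}a_{i+1,i}, \tag{4}$$

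the second product being omitted for $i=n$. Split $\bar A=PA=\bar D-\bar L-\bar U$ into its diagonal, strictly lower and strictly upper parts. Then

$$\bar D=\operatorname{diag}(1-a_{12}a_{21},\,1-c_2,\dots,1-c_n).$$

Since $a_{12}a_{21}\le c_2$, condition (4) says exactly that $\bar A$ has positive diagonal.

With $D_1=\bar D-I$, the two preconditioned iteration matrices of [4] are

$$G_1=(I-\omega\bar L)^{-1}[(1-\omega)I+\omega(\bar U-D_1)],\qquad G_2=(\bar D-\omega\bar L)^{-1}[(1-\omega)\bar D+\omega\bar U].$$

Both have the form

$$\bar G=\bar M^{-1}\bar N,\qquad \bar M=E-\omega\bar L,\qquad \bar N=\bar M-\omega PA=E-\omega\bar D+\omega\bar U, \tag{5}$$

with $E=I$ for $G_1$ and $E=\bar D$ for $G_2$. From now on $E$ denotes either choice.

## 3. Convergence Analysis

We quote one classical fact and prove two elementary lemmas.

**Lemma 3.1** (Perron–Frobenius; Varga [9, Theorem 2.20]): For every square matrix $T\ge0$ there is a vector $z\ge0$, $z\ne0$, with $Tz=\rho(T)z$.

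**Lemma 3.2:** Let $A$ be an irreducible $L$-matrix. If $Az=\alpha r$, where $\alpha$ is real, $0\le r\le z$ and $r\neq0$, then $z>0$.

**Proof**

If $z_i=0$, then $r_i=0$, so $\sum_j a_{ij}z_j=0$. No term of this sum is positive. Hence $a_{ij}=0$ whenever $z_i=0$ and $z_j>0$. Since $z\ne0$ and $A$ is irreducible, no $z_i$ can vanish. ∎

**Lemma 3.3:** If (4) holds and $0<\omega\le1$, then

$$N,\bar N\ge0,\qquad M^{-1},\bar M^{-1}\ge I,\qquad \bar M\le(I+\omega S_L)M. \tag{6}$$

**Proof**

From $A\le I$ and $S\ge0$ we get

$$\bar A=A+SA\le A+S.$$

The right side has unit diagonal and nonpositive off-diagonal entries. Therefore $\bar L,\bar U\ge0$, $\bar D\le E\le I$ and $-\bar L\le-L+S_L$. It follows that $\bar N\ge0$ and, as $E$ has positive diagonal,

$$\bar M^{-1}=\sum_{k=0}^{n-1}(\omega E^{-1}\bar L)^kE^{-1}\ge I.$$

Likewise $N\ge0$ and $M^{-1}\ge I$. Finally, $S_LL=0$, because $S_L$ vanishes outside its first column and the first row of $L$ is zero. Hence $\bar M\le M+\omega S_L=(I+\omega S_L)M$. ∎

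**Theorem 3.1:** Let $A=I-L-U$ be an irreducible $L$-matrix of order $n\ge2$ satisfying (4), and let $0<\omega<1$. Then, for $\bar G=G_1$ and for $\bar G=G_2$,

(i) $\rho(\bar G)<\rho(G_{SOR})$ if $\rho(G_{SOR})<1$;

(ii) $\rho(\bar G)=\rho(G_{SOR})$ if $\rho(G_{SOR})=1$;

(iii) $\rho(\bar G)>\rho(G_{SOR})$ if $\rho(G_{SOR})>1$.

**Proof**

Put $\lambda=\rho(G_{SOR})=\rho(NM^{-1})$ and $\mu=\rho(\bar G)$. The matrices $NM^{-1}$ and $\bar G$ are nonnegative by (6), so Lemma 3.1 gives nonzero vectors $y,u\ge0$ with $NM^{-1}y=\lambda y$ and $u^T\bar G=\mu u^T$. Set $x=M^{-1}y$ and $v^T=u^T\bar M^{-1}$. By (2) and (5), the two eigenvalue equations read

$$\omega Ax=(1-\lambda)y,\qquad \omega v^TPA=(1-\mu)u^T. \tag{7}$$

Since $x\ge y$ and $P^Tv\ge v\ge u$, Lemma 3.2 applied to $A$ and to $A^T$ gives

$$x>0,\qquad v^TP>0. \tag{8}$$

Now $y>0$, because $\lambda y=Nx\ge(1-\omega)x>0$. Also $v^TS\ne0$: otherwise $v^T=v^TP>0$, and then $v^TS=0$ would force $S=0$. Thus $v^TSy>0$, and the last inequality of (6) yields

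$$0<u^Tx=v^T\bar Mx\le v^T(I+\omega S)y<v^TPy. \tag{9}$$

Evaluating $\omega v^TPAx$ from each equation of (7), we obtain

$$1-\mu=\kappa(1-\lambda),\qquad \kappa=\frac{v^TPy}{u^Tx}. \tag{10}$$

By (9), $\kappa>1$. So $\mu-\lambda=(\kappa-1)(\lambda-1)$ has the sign of $\lambda-1$, which proves (i)–(iii). ∎

This establishes the main theorems of [4]. The two corollaries below are supplements. The first shows that the special shape of $S$ is inessential.

**Corollary 3.1** Let $A=I-L-U$ be an irreducible $L$-matrix and $0<\omega<1$. In place of (3) and (4), let $S\ge0$ be any nonzero matrix with zero diagonal such that $(I+S)A$ is an $L$-matrix. Then (i)–(iii) hold for $G_1$ and $G_2$.

**Proof**

The proof of Theorem 3.1 uses only $S\ge0$, $S\ne0$ and (6). Since $A\le I-L\le M\le I$, we have $\bar A\le A+S_LM+S_U$, where $S_LM$ is strictly lower triangular. Hence $\bar D\le I$ and $-\bar L\le-L+S_LM$, which gives the last inequality of (6). The others follow as in Lemma 3.3, because $\bar A$ is an $L$-matrix. ∎

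The Gauss–Seidel case $\omega=1$ appears in [4] as Corollaries 3.1 and 3.2. It lies outside the range of the theorem and needs an additional argument. The case $n=2$ is settled in Example 4.2.

**Corollary 3.2** Let $A=I-L-U$ be an irreducible $L$-matrix of order $n\ge3$ with $0<c_i<1$ for $2\le i\le n$, and let $S$ be given by (3). Then (i)–(iii) also hold for $G_1$ and $G_2$ when $\omega=1$.

**Proof**

Relations (7), (8) and (10) remain valid, so it suffices to show that $v^T(Py-\bar Mx)>0$. Let $K=(k_{ij})\ge0$ be the strictly lower part of $S(L+U)$. Then $\bar L=L-S_L+K$ and $S_Lx=S_Ly$, so

$$Py-\bar Mx=(I-E)x+Kx+S_Uy.$$

All three terms are nonnegative. If the claim fails, then $v^TK=0$ and $v^TS_Uy=0$.

Since $c_n>0$, we have $a_{n1}\ne0$. Thus $k_{n-1,1}\ge s_{n-1,n}|a_{n1}|$ forces $v_{n-1}s_{n-1,n}=0$, and so $v_n=(v^TP)_n>0$. Next, $k_{n,n-1}=a_{n1}a_{1,n-1}$ forces $a_{1,n-1}=0$, and then $c_{n-1}>0$ gives $s_{n-1,n}>0$. Consequently $v_{n-1}=0$ and $\lambda y_{n-1}=(Ux)_{n-1}>0$. But then

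$$v^TS_Uy\ge v_{n-2}s_{n-2,n-1}y_{n-1}=(v^TP)_{n-1}\,y_{n-1}>0,$$

a contradiction. ∎

## 4. Numerical Experiments

Both examples can be checked by hand and play no part in the proofs above.

**Example 4.1** For $t>0$ take

$$A=\begin{pmatrix}1&0&-t\\-t&1&0\\0&-t&1\end{pmatrix},\qquad S=\begin{pmatrix}0&0&0\\t&0&0\\0&0&0\end{pmatrix},\qquad \bar A=\begin{pmatrix}1&0&-t\\0&1&-t^2\\0&-t&1\end{pmatrix}.$$

Here $A$ is irreducible and $c_2=c_3=0$, so Theorem 3.1 applies. The first column of $\bar A$ vanishes below the diagonal, so $\bar A$ and $G_1=G_2$ are reducible, contrary to the irreducibility assertion of [4, Theorem 3.1]. The same happens in Example 4.1 of [4]. Since the first row of $S$ is zero, both conditions of [6] recalled in Section 1 fail here.

For $\omega=\tfrac12$, the spectral radii of $G_{SOR}$ and $G_1=G_2$ are the largest real roots of

$$(2z-1)^3=t^3z^2\qquad\text{and}\qquad(2z-1)^2=t^3z,$$

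respectively. Table 1 shows that all three cases of the theorem occur.

**Table 1.** Spectral radii in Example 4.1 for $\omega=\tfrac12$

| $t$ | $\rho(G_{SOR})$ | $\rho(G_1)=\rho(G_2)$ |
|---|---|---|
| 0.5 | 0.6964 | 0.6416 |
| 1 | 1 | 1 |
| 2 | 2.1826 | 2.9142 |

**Example 4.2** Let $n=2$, $\omega=1$ and $0<c_2=a_{12}a_{21}<1$. Then $\bar A=(1-c_2)I$, and

$$\rho(G_{SOR})=c_2,\qquad G_1=c_2I,\qquad G_2=0.$$

The strict comparison holds for $G_2$ and fails for $G_1$. Thus Corollary 3.2 of [4] is true for every $n\ge2$, while Corollary 3.1 of [4] requires $n\ge3$. In particular, the restriction $\omega<1$ cannot simply be removed from Theorem 3.1.

## 5. Conclusions

For irreducible $L$-matrices of order $n\ge2$ with unit diagonal, under (4) and $0<\omega<1$, both comparison theorems of [4] follow from the relation $1-\rho(\bar G)=\kappa\,(1-\rho(G_{SOR}))$ with $\kappa>1$. The proof uses one entrywise bound on $PA$ and one pairing of Perron vectors. Irreducibility is needed only for the original matrix $A$.
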